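# A SHORT PROOF OF BICKEL'S THEOREM ON THE BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be $N(\theta,1)$ with $|\theta|\le m$, and let the loss be quadratic. Bickel (1981) proved that, as $m\to\infty$, the minimax risk is $1-\pi^2/m^2+o(m^{-2})$, that a cosine-squared prior attains it to this order, and that the least favorable priors, rescaled to $[-1,1]$, converge weakly to the density $\cos^2(\pi s/2)$. We derive all three statements from two integrations by parts and one explicit family of estimates. No compactness argument, variational problem or theory of Fisher information is needed. The same proof works for a ball in any fixed dimension, where the convergence statement is for spherically symmetric priors.

*Key words and phrases.* Minimax, bounded normal mean, least favorable prior, Stein's identity, van Trees inequality.

## 1. Introduction

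A statistician who knows that the mean of a $N(\theta,1)$ observation lies in $[-m,m]$ can keep the mean squared error below 1. The exact minimax estimate is Bayes for a discrete prior, and no formula for that prior is known when $m$ is large; see Johnstone (2019, Section 4.6). Bickel (1981, Theorem 2.1) showed that the best uniform saving is asymptotic to $\pi^2/m^2$ and found the limiting shape of the prior. Levit (1980) independently obtained results of this kind.

Bickel's proof converts Bayes risk into Fisher information by an identity of Brown (1971). It then uses four properties of that functional from Port and Stone (1974), among them lower semicontinuity and continuity under smoothing. It extracts a convergent subsequence of priors and identifies the limit by the uniqueness theorem of Huber (1974) for a variational problem. A second argument supplies asymptotically minimax estimates.

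In Section 2 we show that this second argument, with one term added to the estimate, replaces all of that machinery once it is combined with an elementary lower bound. The idea is to let the statistician exploit any departure from the cosine-squared law. Given a continuous $h$ with mean zero under that law, we write down an estimate whose saving at $\theta$ is $m^{-2}\{\pi^2+\epsilon h(\theta/m)+O(\epsilon^2)+o(1)\}$. The choice $h=0$ bounds the minimax risk. General $h$ identifies the priors, since a prior under which $h$ has nonzero mean concedes a gain of order $\epsilon$ at a cost of order $\epsilon^2$.

The ingredients are known. The lower bound is the inequality of van Trees (1968); see Borovkov and Sakhanenko (1980), Gill and Levit (1995) and, for the cosine-squared case, Young (2026). The estimate for $h=0$ is a variant of Bickel's truncated tangent. Matching such an estimate against a prior to find a second order risk goes back to Levit and Bickel. Sudijono, Dobriban and Tchetgen Tchetgen (2026) do this for another model, with the van Trees inequality as the lower bound. The added term solves the Stein equation of the cosine-squared law (Stein, 1986). Ley and Swan (2013) use such solutions to bound distances between distributions by Fisher information distances. Our contribution is to put that solution into the estimate, so that a single risk calculation gives both the risk expansion and the convergence of the priors. We know of no earlier use of this device in the present problem.

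In Section 3 we obtain Bickel's $p$ variate theorem in the same way. We exhibit one sequence of asymptotically minimax estimates, and do not treat the wider classes of estimates in his Theorem 2.2 and Corollary 2.1.

## 2. The one dimensional case

Write $X=\theta+Z$, where $Z$ has the standard normal density $\phi$. For an estimate $\delta$ and a prior $G$, put

$$R(\theta,\delta)=E_\theta\{\delta(X)-\theta\}^2,\qquad r(G)=\inf_\delta\int R(\theta,\delta)\,G(d\theta),\qquad \rho(m)=\inf_\delta\sup_{|\theta|\le m}R(\theta,\delta).$$

A prior $G_m^0$ on $[-m,m]$ is least favorable if it maximizes $r$ among such priors. Let $G_1$ have density

$$g(s)=\cos^2(\pi s/2),\qquad |s|\le1,$$

and let $G_m$ have density $m^{-1}g(\theta/m)$ on $[-m,m]$. If $H$ is a prior on $[-m,m]$, let $H^*$ denote the law of $\theta/m$ under $H$.

**THEOREM 2.1** (Bickel). *As $m\to\infty$,*

$$\rho(m)=r(G_m)+o(m^{-2}),\tag{2.1}$$

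$$r(G_m)=1-\pi^2/m^2+o(m^{-2}).\tag{2.2}$$

*If $H_m$ are priors on $[-m,m]$ with $r(H_m)\ge r(G_m)-o(m^{-2})$, in particular if $H_m=G_m^0$, then*

$$H_m^*\to G_1\quad\text{weakly}.\tag{2.3}$$

The proof rests on the following estimates. Let $h$ be continuous on $[-1,1]$ with $\int_{-1}^1hg=0$. For $|s|<1$ define

$$\bar\psi(s)=-\frac{g'(s)}{g(s)}=\pi\tan\frac{\pi s}{2},\qquad \eta(s)=\frac1{2g(s)}\int_{-1}^s h(v)g(v)\,dv,\qquad \psi=\bar\psi+\eta.$$

To keep clear of the poles at $\pm1$, put

$$t=\sqrt m,\qquad n=m+2t,\qquad b=1-t/n.$$

Let $\psi_m$ equal $\psi$ on $[-b,b]$, $\psi(b)$ to the right of this interval and $\psi(-b)$ to the left. Set

$$\delta_m(x)=x-n^{-1}\psi_m(x/n).\tag{2.4}$$

**THEOREM 2.2.** *For every continuous $h$ on $[-1,1]$ with $\int hg=0$, the estimates (2.4) satisfy*

$$\limsup_{m\to\infty}\ \sup_{|\theta|\le m}\Big|m^2\{1-R(\theta,\delta_m)\}-\pi^2-h(\theta/m)\Big|\le\tfrac14\|h\|_\infty^2.\tag{2.5}$$

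*In particular, when $h=0$ their risk is $1-\pi^2/m^2+o(m^{-2})$ uniformly on $[-m,m]$.*

**PRELIMINARIES.** We integrate by parts once in $x$ and once in $\theta$. For bounded Lipschitz $k$, the first gives the identity $E_\theta\{Zk(X)\}=E_\theta k'(X)$ of Stein (1981). Expanding the square in $E_\theta\{Z-n^{-1}\psi_m(X/n)\}^2$, we get

$$n^2\{1-R(\theta,\delta_m)\}=E_\theta Q_m(X/n),\qquad Q_m=2\psi_m'-\psi_m^2.\tag{2.6}$$

The second gives the form of the van Trees inequality that we need.

**LEMMA 2.1.** *For all $m>0$, $\ r(G_m)\ge1-\pi^2/m^2$.*

**PROOF.** Let $\theta$ have law $G_m$, independently of $Z$, and let $\delta$ be the posterior mean, which is bounded. The joint density $q(x,\theta)=\phi(x-\theta)\,m^{-1}g(\theta/m)$ vanishes at $\theta=\pm m$, and

$$\partial q/\partial\theta=Tq,\qquad T=(x-\theta)-m^{-1}\bar\psi(\theta/m).$$

Integration by parts in $\theta$ gives $E(\delta-\theta)T=\iint q=1$. Since $\int\bar\psi^2g=\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$, independence gives $ET^2=1+\pi^2/m^2$. Hence

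$$0\le E(\delta-\theta-T)^2=r(G_m)-2+1+\pi^2/m^2.\qquad\square$$

**PROOF OF THEOREM 2.2.** The tangent satisfies $2\bar\psi'-\bar\psi^2=\pi^2$. Dividing $(g\eta)'=hg/2$ by $g$ gives $\eta'-\bar\psi\eta=h/2$. Therefore

$$2\psi'-\psi^2=\pi^2+h-\eta^2\qquad\text{on }(-1,1).\tag{2.7}$$

Moreover,

$$|\eta|\le\tfrac12\|h\|_\infty.\tag{2.8}$$

For $s\le0$ this holds because $g\le g(s)$ on $[-1,s]$, an interval of length at most 1. For $s\ge0$ the same reason applies to $\int_{-1}^shg=-\int_s^1hg$.

Now let $|\theta|\le m$ and split the expectation in (2.6). If $|Z|<t$, then $|X/n|<(m+t)/n=b$ and $|X/n-\theta/m|\le3t/n$. By (2.7) and (2.8), on this event

$$|Q_m(X/n)-\pi^2-h(\theta/m)|\le\tfrac14\|h\|_\infty^2+\omega(3t/n),$$

where $\omega$ is the modulus of continuity of $h$.

For the remaining event, note that $Q_m$ is bounded on $(-b,b)$, uniformly in $m$, and equals $-\psi(\pm b)^2$ outside $[-b,b]$. Since $\cos(\pi b/2)\ge1-b=t/n$, we have $|\psi(\pm b)|\le\pi n/t+\frac12\|h\|_\infty$. Thus

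$$\Big|n^2\{1-R(\theta,\delta_m)\}-\pi^2-h(\theta/m)\Big|\le\tfrac14\|h\|_\infty^2+\omega(3t/n)+C(n/t)^2P(|Z|\ge t),\tag{2.9}$$

where $C$ depends only on an upper bound for $\|h\|_\infty$. The last two terms tend to zero, because $t/n\to0$, $(n/t)^2=O(m)$ and $P(|Z|\ge t)\le EZ^4/t^4=3/m^2$. Since $m/n\to1$, (2.5) follows. $\square$

**PROOF OF THEOREM 2.1.** By Lemma 2.1 and Theorem 2.2 with $h=0$,

$$1-\pi^2/m^2\le r(G_m)\le\rho(m)\le\sup_{|\theta|\le m}R(\theta,\delta_m)=1-\pi^2/m^2+o(m^{-2}).$$

This proves (2.1) and (2.2).

Next let $f$ be continuous on $[-1,1]$, put $h=f-\int f\,dG_1$, and fix $\epsilon>0$. Construct $\delta_m$ from $\epsilon h$ and integrate (2.5) with respect to $H_m$. As $\delta_m$ cannot beat the Bayes risk,

$$\pi^2+\epsilon\int h\,dH_m^*-\tfrac14\epsilon^2\|h\|_\infty^2-o(1)\ \le\ m^2\{1-r(H_m)\}\ \le\ \pi^2+o(1).\tag{2.10}$$

Hence $\limsup_m\int h\,dH_m^*\le\epsilon\|h\|_\infty^2/4$. Letting $\epsilon\downarrow0$ gives $\limsup_m\int f\,dH_m^*\le\int f\,dG_1$. The same inequality for $-f$ completes the proof of (2.3). $\square$

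**NOTE.** The proof also gives rates, which we do not claim to be sharp. Inequality (2.9) holds for any $t>0$. Take $t=(6\log m)^{1/2}$, so that $P(|Z|\ge t)\le e^{-t^2/2}=m^{-3}$, and use $1-m^2/n^2\le4t/n$. For all 1-Lipschitz $h$ with $\int hg=0$, and hence $\|h\|_\infty\le2$, the supremum in (2.5) is then at most $\frac14\|h\|_\infty^2+\kappa_m$. Here $\kappa_m=O(m^{-1}\sqrt{\log m})$ does not depend on $h$. Taking $h=0$ gives

$$\rho(m)=1-\pi^2/m^2+O(m^{-3}\sqrt{\log m}).$$

For $H_m=G_m^0$, Lemma 2.1 removes the $o(1)$ on the right of (2.10). So $\epsilon\int h\,dH_m^*\le\epsilon^2+\kappa_m$ for $0<\epsilon\le1$. With $\epsilon=\kappa_m^{1/2}$ we obtain

$$\sup\Big\{\Big|\int f\,d(G_m^0)^*-\int f\,dG_1\Big|: f\text{ is 1-Lipschitz}\Big\}=O\big(m^{-1/2}(\log m)^{1/4}\big).$$

## 3. The $p$ variate case

Fix $p\ge1$. Let $X=\theta+Z$ with $Z$ distributed as $N_p(0,I)$, let the loss be $\|\delta-\theta\|^2$, and let $\rho_p(m)$ be the minimax risk over $\|\theta\|\le m$. The rest of the notation carries over.

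Put $\nu=p/2-1$, let $\gamma$ be the first positive zero of the Bessel function $J_\nu$, and define

$$u(s)=c\,\|s\|^{-\nu}J_\nu(\gamma\|s\|).$$

Choose $c>0$ so that $g=u^2$ is a probability density on the unit ball. Call this distribution $G_{1p}$, and let $G_{mp}$ be its dilation by $m$. (Bickel reverses the sign of $\nu$ when $p\equiv2\pmod 4$. This changes neither $J_\nu^2$ nor $\gamma$, but the power of $\|s\|$ must be as above for his differential equation (3.9) to hold.)

**THEOREM 3.1** (Bickel). *For fixed $p$, as $m\to\infty$, both $\rho_p(m)$ and $r(G_{mp})$ equal*

$$p-4\gamma^2/m^2+o(m^{-2}).$$

*If $H_m$ are spherically symmetric priors on $\{\|\theta\|\le m\}$ with $r(H_m)\ge r(G_{mp})-o(m^{-2})$, then $H_m^*\to G_{1p}$ weakly. This applies in particular to the spherically symmetric least favorable priors.*

**PROOF.** By the power series and differential equation for $J_\nu$ (Watson, 1944, Chapter III), $u$ is smooth on $R^p$ and $\Delta u=-\gamma^2u$. It is positive in the open unit ball and zero on the boundary. We write radial functions as functions of $a=\|s\|$. From $(a^{p-1}u')'=-\gamma^2a^{p-1}u$ and $u'(0)=0$ we get $u'<0$ on $(0,1]$. So $g$ decreases in $a$, and $u(a)/(1-a)$ is bounded away from zero on $[0,1)$. Consequently $\bar\psi=-\nabla g/g=-2\nabla u/u$ is $O\{1/(1-a)\}$. Direct differentiation and Green's formula give

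$$2\operatorname{div}\bar\psi-\|\bar\psi\|^2=-4\Delta u/u=4\gamma^2,\qquad \int\|\bar\psi\|^2g=4\int\|\nabla u\|^2=4\gamma^2,\tag{3.1}$$

the integrals being over the unit ball.

Repeat the proof of Lemma 2.1 with the vector $T=Z-m^{-1}\bar\psi(\theta/m)$. Now $E\langle\delta-\theta,T\rangle=p$ and $E\|T\|^2=p+4\gamma^2/m^2$, so

$$r(G_{mp})\ge p-4\gamma^2/m^2.\tag{3.2}$$

For the estimates, let $h$ be a polynomial in $\|s\|^2$ with $\int h\,dG_{1p}=0$. On the open ball define the smooth vector field

$$\eta(s)=\frac{s}{2g(s)}\int_0^1v^{p-1}(hg)(vs)\,dv.$$

Then $2\operatorname{div}(g\eta)=\int_0^1\frac{d}{dv}\{v^p(hg)(vs)\}\,dv=hg$. By (3.1), $\psi=\bar\psi+\eta$ satisfies

$$2\operatorname{div}\psi-\|\psi\|^2=4\gamma^2+h-\|\eta\|^2.\tag{3.3}$$

For $0<a<1$,

$$2a^{p-1}g(a)\|\eta(s)\|=\Big|\int_0^av^{p-1}h(v)g(v)\,dv\Big|=\Big|\int_a^1v^{p-1}h(v)g(v)\,dv\Big|.$$

Use the first integral for $a\le\frac12$ and the second for $a\ge\frac12$. Since $g$ decreases,

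$$\|\eta\|\le K\|h\|_\infty,\qquad K=\tfrac14\max\{g(0)/g(\tfrac12),\,2^{p-1}\},\tag{3.4}$$

where $\|h\|_\infty$ is the supremum over the unit ball.

Take $t=\sqrt m$ and $n,b$ as before, so that $b\ge\frac12$. Write $\psi(s)=w(a)s/a$. Let $\psi_m(s)=\psi(s)$ for $a\le b$ and $\psi_m(s)=w(b)s/a$ for $a>b$, and define $\delta_m$ by (2.4). The field $\psi_m$ is bounded and Lipschitz, so Stein's identity in each coordinate gives

$$n^2\{p-R(\theta,\delta_m)\}=E_\theta Q_m(X/n),\qquad Q_m=2\operatorname{div}\psi_m-\|\psi_m\|^2.$$

For $a<b$, $Q_m$ is given by (3.3). For $a>b$ it equals $2(p-1)w(b)/a-w(b)^2$, which is $O(m)$ because $w(b)=O(n/t)$. Also $P(\|Z\|\ge t)\le p(p+2)/m^2$. Splitting the expectation at $\|Z\|=t$, as for (2.9), yields

$$\limsup_{m\to\infty}\ \sup_{\|\theta\|\le m}\Big|m^2\{p-R(\theta,\delta_m)\}-4\gamma^2-h(\theta/m)\Big|\le K^2\|h\|_\infty^2.\tag{3.5}$$

With $h=0$, (3.2) and (3.5) prove the two expansions and show that $\delta_m$ is minimax up to $o(m^{-2})$. With $\pm\epsilon h$ in place of $h$, the argument of (2.10) gives $\int f\,dH_m^*\to\int f\,dG_{1p}$ for every polynomial $f$ in $\|s\|^2$. By Weierstrass's theorem this extends to all continuous radial $f$. It then extends to all continuous $f$, since averaging $f$ over the orthogonal group changes neither integral. $\square$
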